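\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\bC}{\mathbb C}
\newcommand{\bR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\dI}{\mathbb I}
\newcommand{\eps}{\varepsilon}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
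\DeclareMathOperator{\cyc}{cyc}

\title{Learning Quantum States Without the IID Assumption:\\ The Cost of Dropping Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fawzi, Kueng, Markham and Oufkir showed that a learning algorithm for $k$ i.i.d.\ copies of a $d$-dimensional state can be adapted to arbitrary sources, provided that the problem is robust and some precision is given up. For non-adaptive single-copy algorithms their overhead is logarithmic in $d$. They asked about the role of the robustness assumption. We show that the logarithmic overhead depends on it, and we determine the worst-case cost without it in high dimension. Suppose that the algorithm and its adaptation both measure blocks of $t$ systems, where $t$ divides $k$, and that $d\ge k\sqrt t$. For constant error probabilities and $k$ above a constant, order $k^2\sqrt t\,d$ systems are necessary, and they suffice up to a factor $\log d$. This is $k^2d$ for single-copy measurements and $k^{5/2}d$ for $t=k$. If all measurements are unrestricted, $O(kd^2)$ systems suffice and $\Omega(kd\min\{\sqrt k,d\})$ are necessary. The lower bounds come from a fingerprinting argument. The matching upper bound rests on a rank reduction theorem: the statistics of a fixed measurement on $k$ copies of any state are reproduced, to constant accuracy, by a state of rank $O(k^{3/2})$.
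\end{abstract}

\section{Introduction}

Most guarantees for learning quantum states are proved for independent and identically distributed (i.i.d.) copies. Sources with memory, and sources under the control of an adversary, fall outside this model. Fawzi, Kueng, Markham and Oufkir~\cite{FKMO} gave a general way to handle them. The systems are shuffled, one is set aside, and the prediction is compared with the state of that system conditioned on the learner's output. They proved that an algorithm using $k$ i.i.d.\ copies can be adapted to this setting with $O(k^3d^2\log(d)/\eps^2)$ systems, at constant additional error probability. For non-adaptive single-copy algorithms, $O(k^2\log^2(k)\log(d)/\eps^2)$ systems suffice.

Both results have a hypothesis on the problem, called \emph{robustness}: a prediction that is correct for one state must remain correct, at a lower precision, for nearby states. Accordingly, precision $\eps$ becomes $2\eps$. Many statistical guarantees do not come with such a margin. The statement that a confidence region contains the state is an example. The significance of the robustness assumption is the first question left open in~\cite[Section~3.2]{FKMO}.

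This paper answers that question. \emph{Without robustness every algorithm can still be adapted, but the logarithmic dependence on the dimension becomes linear.} Theorem~\ref{thm:lower} gives the lower bound. Theorem~\ref{thm:upper} matches it up to a logarithm, in high dimension, for learners that measure no more systems jointly than the original algorithm does. The upper bound uses a \emph{rank reduction theorem for measurement statistics} (Theorem~\ref{thm:rank}). As an application of the lower bound, we show that for robust problems in high dimension the factor $1/\eps^2$ in the overhead of~\cite{FKMO} is necessary (Proposition~\ref{prop:slack}).

\section{Results}

We first recall how an algorithm is evaluated. We then state the lower and upper bounds, and finally return to robust problems.

\subsection{Evaluating an algorithm without robustness}

A \emph{problem} is a measurable set $\cS$ of pairs $(p,\sigma)$, meaning that the prediction $p$ is correct for the state $\sigma$ on $\bC^d$. An algorithm $\cA$ on $k$ copies has i.i.d.\ error probability
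\[
\delta_\cA=\sup_\sigma\ \bP_{p\sim\cA(\sigma^{\otimes k})}\big[(p,\sigma)\notin\cS\big].
\]
In the non-i.i.d.\ setting of~\cite{FKMO}, the input is a permutation invariant state $\rho^{A_1\cdots A_N}$. A \emph{learner} $\cB$ measures $A_1\cdots A_{N-1}$ and returns a prediction $p$ together with calibration information $c$ of its choice. Its error probability is
\[
\delta_\cB(N,\rho)=\bP_{(c,p)\sim\cB(\rho)}\big[(p,\rho^{A_N}_{c,p})\notin\cS\big],
\]
where the \emph{test state} $\rho^{A_N}_{c,p}$ is the state of $A_N$ conditioned on $(c,p)$.

A family $(\cS_\eps)_{\eps\ge0}$ is \emph{robust} if $(p,\sigma)\in\cS_\eps$ and $\|\sigma-\xi\|_1\le\eps'$ imply $(p,\xi)\in\cS_{\eps+\eps'}$. Every problem $\cS$ is the member $\cS_0$ of the robust family
\begin{equation}\label{eq:enlarge}
\cS_\eps=\{(p,\sigma):\ (p,\xi)\in\cS\text{ for some state $\xi$ with }\|\sigma-\xi\|_1\le\eps\}.
\end{equation}
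So dropping robustness is the same as asking for an adaptation that loses no precision.

The cost will depend on how many systems are measured jointly.

\begin{definition}[Block algorithms]
A \emph{$t$-block} algorithm or learner splits its input into consecutive blocks of $t$ systems, the last of which may be shorter. It measures the blocks in turn, with POVMs that may depend on private randomness and on earlier outcomes. Its output is a function of the \emph{transcript}, which consists of the randomness and all outcomes. For algorithms on $k$ copies we always assume that $t$ divides $k$.
\end{definition}

The case $t=1$ is that of incoherent (single-copy) measurements, and every algorithm on $k$ copies is a $k$-block algorithm. Both constructions of~\cite{FKMO} preserve the block size: one has $t=1$ and the other has $t=k$.

\subsection{The cost of adapting an i.i.d.\ algorithm}

\begin{theorem}[Lower bound without robustness]\label{thm:lower}
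For every $\delta\in(0,1/2)$ there are $k_0$ and $\alpha>0$ with the following property. Let $k,d\ge k_0$ and let $t$ divide $k$. There are a problem $\cS$ and a non-adaptive $t$-block algorithm $\cA$ on $k$ copies with $\delta_\cA\le\delta$, such that a learner $\cB$ has $\delta_\cB(N,\rho)\ge1-\delta$ for some mixture $\rho$ of i.i.d.\ states whenever
\begin{enumerate}
\item[(a)] $\cB$ is a $t$-block learner and $N\le\alpha\,kd\min\{k\sqrt t,\,d\}$, or
\item[(b)] $\cB$ is arbitrary and $N\le\alpha\,kd\min\{\sqrt t,\,d\}$.
\end{enumerate}
\end{theorem}

Take $t=1$ and $k=k_0$. A constant number of non-adaptive single-copy measurements solves the problem on i.i.d.\ inputs, yet every learner needs $\Omega(d)$ systems in the non-i.i.d.\ setting. Thus the dimension dependence in~\cite[Theorem~2.3]{FKMO} deteriorates exponentially when robustness is removed.

The hard problem is a pair of Chebyshev error bars. Let $\mu(\sigma)$ be the rescaled real part of an off-diagonal block of $\sigma$. An estimate $u$ is correct if $u-\mu(\sigma)$ is no larger than expected, both in Euclidean norm and along the direction of $\mu(\sigma)$ itself. For $t=1$, the classical shadow estimator~\cite{HKP} achieves this. For a mixture of i.i.d.\ states, however, the test state is a posterior mean, and conditioning on $u$ pulls it towards $u$. The estimate then overfits the very state it is tested on. We show that a learner can avoid this on all mixtures only with as many systems as it takes to estimate the whole block.

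Part (a) is tight in high dimension, even for entangled sources.

\begin{theorem}[Block algorithms in the non-i.i.d.\ setting]\label{thm:upper}
Let $k\ge2$, let $t$ divide $k$, and let $d\ge k\sqrt t$ and $\gamma\in(0,1)$. For every $t$-block algorithm $\cA$ on $k$ copies there is a $t$-block learner $\cB$ on
\[
N=O\big(k^2\sqrt t\,d\,\log(d/\gamma)/\gamma^4\big)
\]
systems such that $\delta_\cB(N,\rho)\le\delta_\cA+\gamma$ for every problem and every permutation invariant $\rho$. If $\cA$ is non-adaptive, so is $\cB$.
\end{theorem}

The learner, which need not be computationally efficient, estimates the output distribution of $\cA$ on copies of the test state. It publishes all its data as calibration and draws $p$ from the estimate with fresh randomness. Conditioning on $p$ then leaves the test state unchanged. The output distribution can be learned from far fewer than $d^2$ runs when $d\gg k\sqrt t$, because states of low rank already produce all such distributions.

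\begin{theorem}[Rank reduction]\label{thm:rank}
Let $\cA$ be a $t$-block algorithm on $k\ge2$ copies and let $m\ge2k$ be an integer. For every state $\sigma$ there is a state $\sigma'$ of rank at most $2m$ such that
\[
\TV\big(\cA(\sigma^{\otimes k}),\cA(\sigma'^{\otimes k})\big)\le O\Big(\sqrt{k\sqrt t/m}\Big),
\]
where $\TV$ is the total variation distance.
\end{theorem}

If the learner may measure all its systems jointly, tomography gives a second upper bound.

\begin{theorem}[Unrestricted learners]\label{thm:joint}
For every algorithm $\cA$ on $k$ copies and every $N\ge2$ there is a learner $\cB$ such that $\delta_\cB(N,\rho)\le\delta_\cA+\sqrt{kd^2/N}$ for every problem and every permutation invariant $\rho$.
\end{theorem}

For constant error probabilities and large enough $k$ and $d$, the worst-case costs are therefore as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lllll}
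\hline
Algorithm $\cA$ & Learner $\cB$ & Range & Necessary & Sufficient\\
\hline
incoherent & incoherent & $d\ge k$ & $\Omega(k^2d)$ & $O(k^2d\log d)$\\
general & $k$-block & $d\ge k^{3/2}$ & $\Omega(k^{5/2}d)$ & $O(k^{5/2}d\log d)$\\
general & unrestricted & $k\ge d^2$ & $\Omega(kd^2)$ & $O(kd^2)$\\
\hline
\end{tabular}
\end{center}
In particular, robustness can be removed from~\cite[Theorem~2.1]{FKMO} while improving its $k^3d^2\log d$ scaling.

\subsection{Application: the loss of precision in robust problems}

The lower bound degrades gradually when a loss of precision is allowed.

\begin{proposition}[Lower bound with robustness]\label{prop:slack}
For every $\delta\in(0,1/2)$ there are $k_0$ and $\alpha,\eps_0>0$ with the following property. Let $d\ge k\ge k_0$ and $0<\eps\le\eps_0$. There are a robust family $(\cS_{\eps'})_{\eps'\ge0}$ and a non-adaptive incoherent algorithm on $k$ copies that solves $\cS_0$ with i.i.d.\ error at most $\delta$, such that every learner with
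\[
N\le\alpha\min\Big\{kd,\ \frac{\sqrt{kd}}{\eps},\ \frac{k}{\eps^2}\Big\}
\]
has error probability at least $1-\delta$ for $\cS_\eps$ on some mixture of i.i.d.\ states.
\end{proposition}

For $d\ge k/\eps^2$ the bound is $\alpha k/\eps^2$. So under the hypotheses of~\cite{FKMO} themselves, a general adaptation must multiply the number of copies by $\Omega(1/\eps^2)$ in this range.

\section{Discussion}

\subsection{Related work}

\paragraph{Learning beyond i.i.d.}
The model and the question are from~\cite{FKMO}, which is the closest earlier work. That paper rules out a stronger definition of success, in which the shuffle is revealed. We know of no earlier bounds on the cost of adapting algorithms for non-robust problems. Christandl and Renner~\cite{CR} obtain confidence regions for non-i.i.d.\ sources by enlarging regions of high posterior weight. Zambrano~\cite{Zam} shows that classical shadows keep their i.i.d.\ complexity when the target is an average along the measured trajectory, with observables chosen from past outcomes. Our lower bound concerns an observable that is determined by the test state.

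\paragraph{Fingerprinting.}
Correlating an output with the hidden parameter, and integrating by parts against a uniform prior, is the method of fingerprinting and tracing arguments~\cite{SU,DSSUV}. Elder~\cite{Eld} studies overfitting of the posterior mean in Bayesian adaptive data analysis. What we add is a comparison of nested mixtures, which reveal increasing random parts of the parameter. Outside a small event, an output can be correct for at most one of them.

\paragraph{Fisher information and tomography.}
Bounds on the trace of the Fisher information go back to Gill and Massar~\cite{GM}. The $\sqrt t$ gain from $t$-copy measurements was found by Chen, Li and Liu~\cite{CLL}. It was made sharp, through Fisher information, by Keskin, Luo, Majid and Radzihovsky~\cite{KLMR} and, for low-rank states, by Nayak and Zhou~\cite{NZ}. Lemma~\ref{lem:fisher} is a weighted bound of this kind that holds at every state. Our hard family varies the support of a low-rank state, as is usual in tomography lower bounds. The block estimator we use is that of Pelecanos, Spilecki, Tang and Wright~\cite{PSTW}. It combines random purification~\cite{TWZ,GML} with the estimators of~\cite{Hay,GPS}. We extend its moment bound to correlated inputs with a reference system.

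\paragraph{De Finetti theorems.}
Making systems nearly independent by measuring others and applying the chain rule is the technique of~\cite{BH,BBFS}, also used in~\cite{FKMO}. Lemma~\ref{lem:decouple} gives the rate we need for block measurements. Theorem~\ref{thm:joint} is a short consequence of the estimation argument of~\cite{CKMR} and random purification, included because Theorem~\ref{thm:lower}(b) shows that it is optimal for $k\ge d^2$. Optimal rates for approximation by a mixture of i.i.d.\ states were recently obtained in~\cite{JWX}. Such approximations cannot by themselves settle our question, since our hard sources are exact mixtures.

\subsection{Future directions}

Our bounds do not match in two regimes. For unrestricted learners and $t\ll d^2$, there is a gap between Theorem~\ref{thm:lower}(b) and the upper bounds. For $t$-block learners and $d<k\sqrt t$, we prove the lower bound $\Omega(kd^2)$ but attain it only with a joint measurement. We have not optimized the logarithm or the dependence on $\gamma$ in Theorem~\ref{thm:upper}. Finally, our lower bounds are worst-case over problems, and it would be useful to know which confidence regions in common use are as hard to adapt.

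\section{Methods}

Section~\ref{sec:prelim} collects notation and standard facts. Section~\ref{sec:rank} proves the Fisher information bound and Theorem~\ref{thm:rank}. Section~\ref{sec:est} analyzes the block estimator. The lower bounds are proved in Section~\ref{sec:lower}, and the upper bounds in Sections~\ref{sec:upper} and~\ref{sec:joint}.

\subsection{Notation and preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the trace norm. Logarithms are natural, and $\cI$ denotes mutual information. The notation $\lesssim$ hides an absolute constant, and $\lesssim_\delta$ hides a constant depending only on $\delta$. For a permutation invariant state $\omega$, the marginal on $j$ systems is $\omega^{(j)}$. Every POVM on a finite-dimensional space has a density with respect to its trace, and we write integrals over outcomes as sums.

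\paragraph{Comparing expectations.}
For states $\omega,\zeta$ and Hermitian $X$,
\begin{equation}\label{eq:hell}
|\Tr[X(\omega-\zeta)]|\le\sqrt{D(\omega\|\zeta)}\,\Big(\sqrt{\Tr[X^2\omega]}+\sqrt{\Tr[X^2\zeta]}\Big).
\end{equation}
Indeed, write $\omega-\zeta=\sqrt\omega(\sqrt\omega-\sqrt\zeta)+(\sqrt\omega-\sqrt\zeta)\sqrt\zeta$, apply Cauchy--Schwarz, and use $|\sqrt\omega-\sqrt\zeta|^2\le-2\log\Tr[\sqrt\omega\sqrt\zeta]\le D(\omega\|\zeta)$.

\paragraph{Permutations.}
We identify a permutation $\pi$ with its action on $(\bC^d)^{\otimes n}$. We write $\cyc\pi$ for its number of cycles and $F_{ij}$ for a transposition. By Schur--Weyl duality, the isotypic components of this action are labelled by Young diagrams with at most $d$ rows. The Jucys--Murphy elements $J_i=\sum_{j<i}F_{ji}$ commute, and their joint eigenvalues are the contents of the boxes of the diagram. In particular $J_i\succeq-(d-1)\dI$. They satisfy~\cite{Juc}
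\begin{equation}\label{eq:jucys}
\sum_\pi x^{\cyc\pi}\,\pi=\prod_{i=1}^n(x+J_i).
\end{equation}

\paragraph{Random purification \cite{TWZ,GML}.}
Let $C=\bC^\nu$, and let $\Pi_n$ project onto the symmetric subspace of $(\bC^d\otimes C)^{\otimes n}$. Put $\Omega_n=\Tr_{C^n}\Pi_n=\frac1{n!}\sum_\pi\nu^{\cyc\pi}\pi$. By~\eqref{eq:jucys}, $\Omega_n$ is a positive scalar on each component with at most $\nu$ rows. On the sum of these components,
\begin{equation}\label{eq:purify}
X\mapsto\Pi_n\big(\Omega_n^{-1/2}X\,\Omega_n^{-1/2}\otimes\dI_{C^n}\big)\Pi_n
\end{equation}
is a channel. If $X$ commutes with permutations, the output is $(\Omega_n^{-1}X\otimes\dI)\Pi_n$, whose partial trace over $C^n$ is $X$. The same holds when $X$ also acts on a reference system. On the symmetric subspace, of dimension $s_n$, \emph{Hayashi's measurement}~\cite{Hay} is the POVM $s_n\proj v^{\otimes n}dv$, where $dv$ is the uniform probability measure on unit vectors.

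\subsection{Fisher information and rank reduction}\label{sec:rank}

For a nonzero complex matrix $G$ with $d$ rows, let $\sigma_G=GG^\dagger/|G|^2$. Given a measurement on $n$ systems, let $p_x(G)$ be the probability of the transcript $x$ on $\sigma_G^{\otimes n}$. Gradients refer to the real inner product $\operatorname{Re}\Tr[X^\dagger Y]$. The Braunstein--Caves inequality~\cite{BC} bounds the Fisher information of any measurement on $n$ copies of a pure state $\psi$ by $4n|\partial\psi|^2$. Applied to the purification $G/|G|$, it gives, for $|G|=1$ and any direction $H$,
\begin{equation}\label{eq:bc}
\E_x\,(\partial_H\log p_x)^2\le4n|H|^2 .
\end{equation}
For block measurements, the sum over many directions is smaller than~\eqref{eq:bc} suggests.

\begin{lemma}[Weighted Fisher information]\label{lem:fisher}
Let $\Gamma$ be a Hermitian $d\times d$ matrix and $Q$ an orthogonal projector on the domain of $G$. For every $t$-block measurement on $n$ systems,
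\[
\E_x\,\big|\Gamma(\nabla\log p_x)Q\big|^2\lesssim n\,|\Gamma|^2\Big(\frac{\sqrt t}{|G|^2}+\frac{t\,\|GQ\|^2}{|G|^4}\Big).
\]
\end{lemma}

\begin{proof}
By scaling, assume $|G|=1$, and put $\beta=\|GQ\|^2$. The score of a transcript is a sum of martingale differences, one for each block. It therefore suffices to treat one POVM $\{M_x\}$ on $n=t$ systems. Averaging each $M_x$ over permutations does not change $p_x$, so we assume that $M_x$ is permutation invariant. Let $f_x=\Tr[M_x(GG^\dagger)^{\otimes t}]$. Since $\nabla\log p_x$ is $\nabla\log f_x$ minus its mean, it suffices to bound $\sum_x|\Gamma(\nabla f_x)Q|^2/f_x$.

We first construct an operator $B$ on $t-1$ copies of the domain of $G$. For a set $S$ of $j$ factors, let $\Pi_S$ project these factors onto the symmetric subspace of $(\operatorname{ran}Q)^{\otimes j}$. Let $X_j=\sum_{|S|=j}\Pi_S$, let $P_j$ be the support projector of $X_j$, and set $B=\dI+\sum_{j\ge1}P_j$. For a unit vector $b\in\operatorname{ran}Q$, let $N_b=\sum_i\proj b_i$. The spectral subspace $N_b\ge j$ is spanned by product vectors with at least $j$ factors equal to $b$, so it lies in the range of $P_j$. Hence
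\begin{equation}\label{eq:B1}
B\succeq\dI+N_b .
\end{equation}
The operator $X_j$ commutes with permutations and with $Q$ on each factor, and so with each $\Pi_S$. On an eigenspace of $X_j$ with nonzero eigenvalue, some $\Pi_S$ is a nonzero projector, so the eigenvalue is at least one. Thus $P_j\preceq X_j$. Expanding the symmetrizer in permutations and using $\Tr[(QG^\dagger GQ)^i]\le\beta^{i-1}$, we get
\[
\Tr\big[P_j(G^\dagger G)^{\otimes t-1}\big]\le\binom tj\frac1{j!}\prod_{i<j}(1+i\beta)\le\Big(\frac{e^2t}{j^2}+\frac{e^2t\beta}{j}\Big)^j .
\]
This is at most $2^{-j}$ for $j\ge20(\sqrt t+t\beta)$. Therefore
\begin{equation}\label{eq:B2}
\Tr\big[B\,(G^\dagger G)^{\otimes t-1}\big]\lesssim\sqrt t+t\beta .
\end{equation}

Now let $|H|=1$. The derivative of $f_x$ in the direction $\Gamma HQ$ is
\[
2t\operatorname{Re}\Tr\Big[M_x^{1/2}\big(\Gamma\otimes G^{\otimes t-1}B^{1/2}\big)\cdot\big(HQ\otimes B^{-1/2}\big)(G^\dagger)^{\otimes t}M_x^{1/2}\Big].
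\]
By Cauchy--Schwarz, its square is at most
\[
4t^2\,\Tr\big[M_x\big(\Gamma^2\otimes G^{\otimes t-1}B(G^\dagger)^{\otimes t-1}\big)\big]\cdot\Tr\big[(QH^\dagger HQ\otimes B^{-1})\,(G^\dagger)^{\otimes t}M_xG^{\otimes t}\big].
\]
The operator $(G^\dagger)^{\otimes t}M_xG^{\otimes t}$ is positive and permutation invariant, with trace $f_x$. The operator $QH^\dagger HQ$ is a nonnegative combination of projectors $\proj b$, $b\in\operatorname{ran}Q$, of total weight at most one. By~\eqref{eq:B1}, $\proj b\otimes B^{-1}\preceq\proj b\otimes(\dI+N_b)^{-1}$. The average of the latter over permutations is $1/t$ times the projector onto ``at least one factor is $b$''. So the second trace is at most $f_x/t$. Maximizing over $H$ for each $x$, and then using $\sum_xM_x=\dI$, gives
\[
\sum_x|\Gamma(\nabla f_x)Q|^2/f_x\le4t\,|\Gamma|^2\Tr\big[B(G^\dagger G)^{\otimes t-1}\big].
\]
The lemma follows from~\eqref{eq:B2}.
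\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Write $\sigma=\sigma_0+\sigma_1$, where $\sigma_0$ is the spectral part with eigenvalues above $1/m$. Then $\sigma_0$ has rank less than $m$ and $\|\sigma_1\|\le1/m$. Let $Z$ be a $d\times m$ matrix of independent standard complex Gaussians, and set
\[
G=\big[\,\sigma_0^{1/2},\ \sigma_1^{1/2}Z/\sqrt m\,\big],\qquad T=|G|^2 .
\]
The state $\sigma_G$ has rank at most $2m$. We show that it satisfies the bound in expectation. Let $\{M_x\}$ be the POVM of the whole transcript of $\cA$, and put $f_x=\Tr[M_x(GG^\dagger)^{\otimes k}]=T^kp_x(G)$.

\emph{Normalization.} If $\lambda_i$ are the eigenvalues of $\sigma_1$, then $T-1$ is distributed as $\sum_{i,i'}(\lambda_i/m)(|Z_{ii'}|^2-1)$. We use $T^j\le e^{j(T-1)}$ and $e^{-a}/(1-a)\le e^{a^2}$ for $0\le a\le1/2$. This gives
\begin{equation}\label{eq:Tmom}
\E\,T^j\le\exp(j^2\Tr[\sigma_1^2]/m)\le e^{j^2/m^2}\le e\qquad(0\le j\le2k).
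\end{equation}
Since $\E T^k\ge1$, it follows that $\E|T^k-1|\le(\E T^{2k}-1)^{1/2}\lesssim k/m$.

\emph{Bias.} Let $P$ be the support projector of $\sigma_1$. Put $F'_{ji}=F_{ji}(P\otimes P)_{ji}$ and $J'_i=\sum_{j<i}F'_{ji}$. Wick's formula gives $\E(ZZ^\dagger)^{\otimes j}=\sum_\pi m^{\cyc\pi}\pi$. Expand $(GG^\dagger)^{\otimes k}$ according to which factors lie in the range of $P$, and apply~\eqref{eq:jucys} to these factors:
\[
\E(GG^\dagger)^{\otimes k}=\sigma^{\otimes k}K,\qquad K=\prod_{i=1}^k(\dI+J'_i/m).
\]
The $J'_i$ commute with each other and with $\sigma^{\otimes k}$, and $\|J'_i\|\le m/2$. Let $J'=\sum_iJ_i'$. From $\log(1+a)\ge a-a^2$ for $a\ge-1/2$ we get $\dI-K\preceq\sqrt{J'^2}/m+\sum_iJ_i'^2/m^2$. The expectation under $\sigma^{\otimes k}$ of a product of two operators $F'$ is nonnegative. It is at most $1$ if the two pairs coincide. Otherwise it equals $\Tr[\sigma_1^3]$ or $\Tr[\sigma_1^2]^2$, and is at most $m^{-2}$. So both $J'^2$ and $\sum_iJ_i'^2$ have expectation at most $k^2$, and
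\[
\sum_x\big(\Tr[M_x\sigma^{\otimes k}]-\E f_x\big)_+\le\Tr\big[\sigma^{\otimes k}(\dI-K)_+\big]\le2k/m .
\]

\emph{Fluctuation.} The functions $\sqrt{f_x}=|M_x^{1/2}G^{\otimes k}|$ are locally Lipschitz in $Z$, with polynomial growth. The Gaussian Poincar\'e inequality $\Var g\lesssim\E|\nabla g|^2$ \cite[Theorem~3.20]{BLM} gives
\[
V:=\sum_x\Var\sqrt{f_x}\lesssim\E\Big[T^k\,\E_x|\nabla_Z\log p_x|^2+k^2T^{k-2}|\nabla_ZT|^2\Big].
\]
Here $|\nabla_ZT|^2=4|\sigma_1Z|^2/m^2\le4T/m^2$. For the first term apply Lemma~\ref{lem:fisher} with $\Gamma=\sigma_1^{1/2}/\sqrt m$ and with $Q$ the projector onto the last $m$ columns. We obtain
\[
V\lesssim\frac km\,\E\Big[\sqrt t\,T^{k-1}+t\,T^{k-2}\|GQ\|^2\Big]+\frac{k^2}{m^2}\,\E\,T^{k-1}.
\]
Moreover $\E\|GQ\|^4\le\E|Z^\dagger\sigma_1Z|^2/m^2=\Tr[\sigma_1]^2/m+\Tr[\sigma_1^2]\le2/m$. Cauchy--Schwarz, \eqref{eq:Tmom} and $m\ge t$ now give $V\lesssim k\sqrt t/m$. For an independent copy $f'$ of $f$,
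\[
\E\sum_x|f_x-\E f_x|\le\E\sum_x\big|\sqrt{f_x}-\sqrt{f'_x}\big|\big(\sqrt{f_x}+\sqrt{f'_x}\big)\le\sqrt{2V\cdot4\,\E T^k}\lesssim\sqrt V .
\]

Finally, the total variation distance is $\sum_x(\Tr[M_x\sigma^{\otimes k}]-p_x(G))_+$, and $\sum_x|f_x-p_x(G)|=|T^k-1|$. Adding the three estimates proves the theorem.
\end{proof}

\subsection{The block estimator on correlated inputs}\label{sec:est}

Let $\hat\nu$ be the observable on $t$ systems that counts the rows of the Young diagram. The measurement $\cM_t$ of~\cite{PSTW} first measures $\hat\nu$, with outcome $\nu$. It then applies the channel~\eqref{eq:purify} with $C=\bC^\nu$, followed by Hayashi's measurement, with outcome $v$. The estimate associated with $y=(\nu,v)$ is
\[
\hat\sigma_y=\frac{(d\nu+t)\Tr_C\proj v-\nu\dI}{t}.
\]

\begin{lemma}[Moments]\label{lem:moments}
Let $\omega$ be a state on $RA_1\cdots A_t$ that is invariant under permutations of the $A_i$. Let $\omega'$ be the state of $R$ and the outcome after $\cM_t$ is applied. For Hermitian $W$ on $RA$ with $\Tr_AW=0$, put
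\[
\hat W=\sum_y\Tr_A[W(\dI\otimes\hat\sigma_y)]\otimes\proj y,\qquad\bar W=\frac1t\sum_iW_{RA_i},\qquad W^\sharp=\Tr_{A'}[W_{RA'}F_{AA'}W_{RA'}].
\]
Then $\Tr[\omega'\hat W]=\Tr[\omega^{RA_1}W]$ and
\[
\Tr[\omega'\hat W^2]\le\Tr[\omega\bar W^2]+\frac1t\Tr[\omega^{RA_1}W^\sharp]+\frac1{t^2}\Tr\big[\omega\,(\Tr_A[W^2]\otimes\hat\nu)\big].
\]
\end{lemma}

\begin{proof}
Let $O,O'$ be traceless on $\bC^{d\nu}$. We use $\int\proj v^{\otimes n}dv=\Pi_n/s_n$ and $\Pi_{n+1}=(\dI+J_{n+1})\Pi_n/(n+1)$. On the symmetric subspace these give
\begin{align*}
s_t\int\langle v|O|v\rangle\proj v^{\otimes t}dv&=\frac{\sum_iO_i}{d\nu+t},\\
s_t\int\langle v|O|v\rangle\langle v|O'|v\rangle\proj v^{\otimes t}dv&=\frac{\sum_{i,j}O_iO'_j+\sum_i(O'O)_i+\Tr[OO']}{(d\nu+t)(d\nu+t+1)}.
\end{align*}
Write $W=\sum_aR_a\otimes O_a$ with Hermitian $R_a$ and traceless Hermitian $O_a$. Then $W^\sharp=\sum_{a,b}R_aR_b\otimes O_bO_a$. The state $\omega$ commutes with $\hat\nu$, and~\eqref{eq:purify} maps its block with $\nu$ rows to an extension of that block. Apply the two identities to the operators $O_a\otimes\dI_C$. The first, summed over $\nu$, gives the mean. By the second, the contribution of $\nu$ to the second moment is $\frac{d\nu+t}{d\nu+t+1}$ times the claimed bound evaluated on that block. This contribution is nonnegative, so we may drop the factor and sum over $\nu$.
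\end{proof}

\begin{lemma}[Number of rows]\label{lem:rows}
If $\rho$ is permutation invariant on $N\ge td$ systems, then $\Tr[\rho^{(t)}\hat\nu]\lesssim\sqrt t$.
\end{lemma}

\begin{proof}
Let $\Pi^-_S$ be the antisymmetrizer on a set $S$ of systems, and let $a_j=\Tr[\rho\,\Pi^-_{[j]}]$. For $i'>j$ we have $(j+1)\Pi^-_{[j]\cup\{i'\}}=\Pi^-_{[j]}(\dI-\sum_{i\le j}F_{ii'})$. Average this identity over $i'\in\{j+1,\dots,N\}$. Each $\sum_{i'>j}F_{ii'}$ is a Jucys--Murphy element up to relabelling, and the sum of these over $i\le j$ commutes with $\Pi^-_{[j]}$. So for $j<t$,
\[
a_{j+1}\le\frac{a_j}{j+1}\Big(1+\frac{j(d-1)}{N-j}\Big)\le\frac{2a_j}{j+1},\qquad\text{and hence}\qquad a_j\le\frac{2^j}{j!}\quad(j\le t).
\]
The operator $\sum_{S\subseteq[t],|S|=j}\Pi_S^-$ is a scalar on each isotypic component. If the diagram has at least $j$ rows, each $\Pi^-_S$ is nonzero there by the branching rule, so the scalar is at least one. Thus $\bP[\nu\ge j]\le\binom tja_j\le(2e^2t/j^2)^j$, which is at most $2^{-j}$ for $j\ge6\sqrt t$.
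\end{proof}

For i.i.d.\ inputs and trivial $R$, the two lemmas recover the guarantee of~\cite{PSTW}. For traceless Hermitian $O$, the estimate $\Tr[O\hat\sigma_y]$ is unbiased and
\begin{equation}\label{eq:var}
\Var\Tr[O\hat\sigma_y]\lesssim\frac{\Tr[O^2\sigma]}{t}+\frac{\Tr[O^2]}{t^{3/2}}.
\end{equation}

\subsection{Lower bounds in the non-i.i.d.\ setting}\label{sec:lower}

Throughout this section, fix $\delta$ and put $L=\lceil4/\delta\rceil$ and $b=1/(36L^2)$.

\subsubsection{Fingerprinting with nested mixtures}

Let $\theta$ be uniform on $[-\tau,\tau]^D$, and put $\eta=\tau\sqrt D$. Let $\sigma_\theta$ be states that depend polynomially on $\theta$. Let $\mu$ be a real-linear map to $\bR^D$ with $\mu(\sigma_\theta)=\theta$. Let $g\ge0$ be a continuous convex function on states with $\E\,g(\sigma_\theta)\le1/L$. For a learner whose transcript $x$ has law $p_\theta$ on $\sigma_\theta^{\otimes N}$, define
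\[
\cF=\E_{\theta,x}\,|\nabla_\theta\log p_\theta(x)|^2 .
\]

\begin{lemma}[Fingerprinting]\label{lem:finger}
Let $\cS$ be a problem with predictions $u\in\bR^D$. Suppose that every $(u,\sigma)\in\cS$ with $g(\sigma)\le1$ and $|\mu(\sigma)|\le\eta$ satisfies
\begin{equation}\label{eq:consistent}
\tau|u|\le b\eta^2\qquad\text{and}\qquad\big|\langle u,\mu(\sigma)\rangle-|\mu(\sigma)|^2\big|\le b\eta^2 .
\end{equation}
If $D\ge b^{-2}$ and $\cF\le bD^2/\eta^2$, then the learner has error probability at least $1-\delta$ on some mixture of the states $\sigma_\theta^{\otimes N}$.
\end{lemma}

\begin{proof}
Draw $\theta$ and run the learner on $\sigma_\theta^{\otimes N}$, obtaining $x$ and the output $(c,u)$. Independently, give each coordinate $i$ a uniform label $\ell_i\in\{1,\dots,L\}$. For $1\le j\le L$, let $z_j$ consist of all the labels and of the coordinates $\theta_i$ with $\ell_i\le j$. Conditioned on $z_j$, this experiment is a run of the learner on the mixture $\E[\sigma_\theta^{\otimes N}\mid z_j]$. The test state of that run is $\bar\sigma_j=\E[\sigma_\theta\mid z_j,c,u]$. Put
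\[
\mu_j=\mu(\bar\sigma_j)=\E[\theta\mid z_j,c,u],\qquad\text{so that }|\mu_j|\le\eta .
\]
We show that $|\mu_j|^2$ grows linearly in $j$, while $\langle u,\mu_j\rangle$ hardly depends on $j$.

The revealed coordinates contribute $\sum_{\ell_i\le j}\theta_i^2$ to $|\mu_j|^2$. This sum has mean $j\eta^2/(3L)$ and standard deviation at most $\tau^2\sqrt D\le b\eta^2$. For an unrevealed coordinate, integration by parts gives
\[
\E[\theta_i\mid z_j,x]=\E\Big[\tfrac12(\tau^2-\theta_i^2)\,\partial_i\log p_\theta(x)\ \Big|\ z_j,x\Big].
\]
As $(c,u)$ is a function of $x$, Jensen's inequality bounds the expected contribution of the unrevealed coordinates by $\tau^4\cF\le b\eta^2$. By Markov's inequality,
\begin{equation}\label{eq:fp1}
\bP\Big[\Big||\mu_j|^2-\frac{j\eta^2}{3L}\Big|\ge2Lb\eta^2\Big]\le\frac1L .
\end{equation}

Next, $\frac Lj\sum_{\ell_i\le j}u_i\theta_i$ is a function of $(z_j,u)$. Given $(\theta,x)$, it has mean $\langle u,\theta\rangle$ and variance at most $L\tau^2|u|^2$. The conditional expectation $\langle u,\mu_j\rangle$ estimates $\langle u,\theta\rangle$ at least as well in mean square, on any event determined by $u$. Hence $\E[\mathbf 1\{\tau|u|\le b\eta^2\}\langle u,\theta-\mu_j\rangle^2]\le Lb^2\eta^4$, and
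\begin{equation}\label{eq:fp2}
\bP\big[\tau|u|\le b\eta^2,\ |\langle u,\theta-\mu_j\rangle|\ge2Lb\eta^2\big]\le\frac1L .
\end{equation}
By convexity and Markov's inequality, also $\bP[g(\bar\sigma_j)>1]\le1/L$.

Suppose that none of these three events occurs and that $(u,\bar\sigma_j)\in\cS$. Then~\eqref{eq:consistent} gives
\[
\Big|\langle u,\theta\rangle-\frac{j\eta^2}{3L}\Big|<6Lb\eta^2=\frac{\eta^2}{6L}.
\]
This inequality holds for at most one value of $j$. Therefore $\sum_{j=1}^L\bP[(u,\bar\sigma_j)\in\cS]\le1+3$. For some $j$, and then for some value of $z_j$, the success probability is at most $4/L\le\delta$.
\end{proof}

\subsubsection{The hard problem}

Let $1\le r\le q$ with $1+r+q\le d$, and embed $\bC\oplus\bC^r\oplus\bC^q$ in $\bC^d$. Put $D=qr$ and identify $\bR^D$ with the real $q\times r$ matrices. For $\eta\le1/2$ and $\theta\in[-\tau,\tau]^D$, define
\[
G_\theta=\frac1{\sqrt2}\begin{pmatrix}\sqrt{1-|\theta|^2}&0\\0&\dI_r/\sqrt r\\0&\theta\end{pmatrix},\qquad\sigma_\theta=G_\theta G_\theta^\dagger .
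\]
Then $|G_\theta|=1$, and $\sigma_\theta$ is polynomial in $\theta$. Let $\mu(\sigma)$ be $2\sqrt r$ times the real part of the block of $\sigma$ that maps $\bC^r$ to $\bC^q$. Then $\mu(\sigma_\theta)=\theta$.

Let $P$ project onto $\bC^r\oplus\bC^q$, and let $Q$ project onto the last $r$ columns. We have $\|P\sigma_\theta P\|=\|G_\theta Q\|^2=(1/r+\|\theta\|^2)/2$. A $q\times r$ matrix with independent centered entries bounded by $\tau$ satisfies $\E\|\theta\|^2\lesssim\tau^2(q+r)$ \cite[Theorem~4.4.5]{Ver}. As $\tau^2q=\eta^2/r$, there is an absolute constant $C_0\ge1$ with
\begin{equation}\label{eq:op}
\E\|G_\theta Q\|^2\le C_0/r .
\end{equation}
So $g(\sigma)=r\|P\sigma P\|/(C_0L)$ is admissible in Lemma~\ref{lem:finger}.

\paragraph{The i.i.d.\ algorithm.}
The algorithm $\cA$ applies $\cM_t$ to each of its $k/t$ blocks and outputs the average $u$ of the matrices $\mu(\hat\sigma_y)$. For a unit vector $w\in\bR^D$ we have $\langle w,\mu(\sigma)\rangle=\Tr[O_w\sigma]$, where $O_w=\sqrt r\left(\begin{smallmatrix}0&w^T\\w&0\end{smallmatrix}\right)$ acts on $\bC^r\oplus\bC^q$. This operator is traceless and $\Tr[O_w^2]=2r$. If $g(\sigma)\le1$, then $\Tr[O_w^2\sigma]\le2C_0L$. By~\eqref{eq:var}, on such states $u$ is unbiased and $\Var\langle w,u\rangle\le\delta s^2/2$ for every unit $w$, where
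\[
s^2=C_1\,\frac{1+r/\sqrt t}{k}
\]
and $C_1$ depends only on $\delta$. We define the problem by declaring that $(u,\sigma)\in\cS$ if $g(\sigma)>1$, or if
\begin{equation}\label{eq:problem}
|u-\mu(\sigma)|\le s\sqrt D\qquad\text{and}\qquad|\langle u-\mu(\sigma),\mu(\sigma)\rangle|\le s\,|\mu(\sigma)| .
\end{equation}
When $g(\sigma)\le1$, Chebyshev's inequality shows that each condition fails with probability at most $\delta/2$. Hence $\delta_\cA\le\delta$.

\paragraph{The information available to a learner.}
The top left entry of $G_\theta$ has a $\theta$-gradient of squared norm at most $1/6$. So $|\partial_iG_\theta|\le1$, and~\eqref{eq:bc} gives
\begin{equation}\label{eq:F1}
\cF\le4ND\qquad\text{for every learner.}
\end{equation}
For a $t$-block learner, split $\nabla_\theta\log p_\theta$ by the chain rule into the contribution of the top left entry and that of the block $\theta/\sqrt2$. By~\eqref{eq:bc}, the first has second moment at most $N$. For the second, use Lemma~\ref{lem:fisher} with $\Gamma=\dI$, and then~\eqref{eq:op}. This gives
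\begin{equation}\label{eq:F2}
\cF\lesssim Nd\,(\sqrt t+t/r)\qquad\text{for $t$-block learners.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose
\[
r=\big\lfloor\min\{\alpha_1k\sqrt t,\ (d-1)/2\}\big\rfloor,\qquad q=d-1-r,\qquad\eta=2s/b .
\]
Take $\alpha_1$ small and then $k_0$ large, both in terms of $\delta$. Then $\eta\le1/2$, $D\ge rd/3\ge4/b^2$, and $r\gtrsim_\delta\min\{k\sqrt t,d\}$. For $|\mu(\sigma)|\le\eta$, the conditions~\eqref{eq:problem} give
\[
\tau|u|\le s\eta+\eta^2/\sqrt D\le b\eta^2,\qquad|\langle u-\mu(\sigma),\mu(\sigma)\rangle|\le s\eta\le b\eta^2 .
\]
So~\eqref{eq:consistent} holds, and it remains to compare $\cF$ with
\[
\frac{bD^2}{\eta^2}\gtrsim_\delta\frac{D\cdot rd\cdot k}{1+r/\sqrt t}\gtrsim D\cdot kd\min\{r,\sqrt t\}.
\]
By~\eqref{eq:F1}, Lemma~\ref{lem:finger} applies to every learner for which $N$ is at most a small multiple of $kd\min\{r,\sqrt t\}$. This proves (b), and it proves (a) when $r\le\sqrt t$. When $r>\sqrt t$, \eqref{eq:F2} gives $\cF\lesssim Nd\sqrt t$, while $bD^2/\eta^2\gtrsim_\delta kd^2r\sqrt t$. So the lemma applies to $t$-block learners for $N$ up to a small multiple of $kdr$, which completes (a).
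\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slack}]
Take $r=t=1$ and $q=D=\min\{d-2,\lfloor\alpha_2k/\eps^2\rfloor\}$. Let $(\cS_{\eps'})$ be the family~\eqref{eq:enlarge} generated by the problem above. Here $g\le1$ on all states, and $s^2=2C_1/k$. Since $\|O_w\|=1$, we have $|\mu(\sigma)-\mu(\xi)|\le\|\sigma-\xi\|_1$. Suppose that $\eps\le\eta$, $|\mu(\sigma)|\le\eta$ and $(u,\sigma)\in\cS_\eps$. Applying~\eqref{eq:problem} to the nearby state $\xi$ gives
\[
\tau|u|\le s\eta+2\eta^2/\sqrt D,\qquad\big|\langle u,\mu(\sigma)\rangle-|\mu(\sigma)|^2\big|\le2s\eta+s\sqrt D\,\eps+5\eta\eps .
\]
Set $\eta^2=C_2\,(1/k+\eps\sqrt{D/k})$. Provided that $D\ge k/2$ and $\eps\le1$, a large enough $C_2=C_2(\delta)$ ensures $s\le b\eta/6$, $s\sqrt D\eps\le b\eta^2/3$ and $\eps\le b\eta/15$. Now take $\alpha_2$ small, then $\eps_0$ small and $k_0$ large, so that $\eta\le1/2$ and $D\ge k/2\ge16/b^2$. Then~\eqref{eq:consistent} holds for $\cS_\eps$. By~\eqref{eq:F1}, Lemma~\ref{lem:finger} applies whenever $N\le bD/(4\eta^2)$, and
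\[
\frac D{\eta^2}\gtrsim_\delta\min\Big\{kD,\frac{\sqrt{kD}}\eps\Big\}\gtrsim_\delta\min\Big\{kd,\frac{\sqrt{kd}}\eps,\frac k{\eps^2}\Big\}.\qedhere
\]
\end{proof}

\subsection{Block algorithms in the non-i.i.d.\ setting}\label{sec:upper}

We first show that a block is nearly i.i.d.\ if applying $\cM_t$ to another block reveals little about it.

\begin{lemma}[Decoupling]\label{lem:decouple}
Let $d\ge t^{3/2}$ and let $\omega$ be permutation invariant on $2t$ systems. Put $\sigma=\omega^{(1)}$ and $\bar\nu=\Tr[\omega^{(t)}\hat\nu]$. Let $\cI$ be the mutual information between $t$ of the systems and the outcome of $\cM_t$ on the other $t$. Then
\[
\|\omega^{(t)}-\sigma^{\otimes t}\|_1\lesssim\sqrt{\cI\,d\,(\bar\nu+\sqrt t)}+t\,(\cI d/t)^{3/4}.
\]
\end{lemma}

\begin{proof}
Fix $j\le t$, let $R$ consist of $j-1$ unmeasured systems, and put $\Delta_j=\omega^{(j)}-\omega^{(j-1)}\otimes\sigma$. For Hermitian $X$ on $RA$ with $\|X\|\le1$, let $W=X-\Tr_A[X]\otimes\dI/d$. Then $\Tr[X\Delta_j]=\Tr[W\Delta_j]$ and $\|W\|\le2$. Both $W^\sharp$ and $\Tr_A[W^2]$ have norm at most $4d$.

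Apply Lemma~\ref{lem:moments} to the two states $\omega^{(j-1+t)}$ and $\omega^{(j-1)}\otimes\omega^{(t)}$. After the measurement, their relative entropy is at most $\cI$. So~\eqref{eq:hell} gives
\[
|\Tr[X\Delta_j]|^2\lesssim\cI\Big(1+\frac{d\bar\nu}{t^2}+\frac{h(W)^2}{t}+\frac dt\|\Delta_j\|_1\Big),
\]
where
\[
h(W)^2=\Tr[(\omega^R\otimes\sigma)W^\sharp]=\big|(\dI\otimes\sigma^{1/2})\,W\,((\omega^R)^{1/2}\otimes\dI)\big|^2 .
\]
The crude bounds $\bar\nu\le t\le d$, $h(W)^2\le4d$ and $\|\Delta_j\|_1\le2$ show that $\|\Delta_j\|_1\lesssim\sqrt{\cI d/t}$. We substitute this back. Since $h$ is a seminorm and $h(X-W)\le1$, we obtain
\begin{equation}\label{eq:step}
|\Tr[X\Delta_j]|\lesssim\sqrt\cI\,\Big(1+\frac{\sqrt{d\bar\nu}}t+\frac{h(X)}{\sqrt t}\Big)+(\cI d/t)^{3/4}.
\end{equation}

Let $T$ be the sign of $\omega^{(t)}-\sigma^{\otimes t}$, which is a permutation invariant contraction. Put $T_j=\Tr_{j+1,\dots,t}[T(\dI\otimes\sigma^{\otimes t-j})]$. By telescoping, $\|\omega^{(t)}-\sigma^{\otimes t}\|_1=\sum_j\Tr[T_j\Delta_j]$. We claim that, with $n=t-j+1$,
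\begin{equation}\label{eq:h}
h(T_j)^2\le1+2d/\sqrt n .
\end{equation}
Write $\sigma=\sum_a\lambda_a\proj a$, and let $T_{ab}=\langle a|T_j|b\rangle$, an operator on $R$. Then
\[
h(T_j)^2=\sum_{a,b}\lambda_b\Tr[\omega^R\,T_{ab}T_{ab}^\dagger].
\]
The terms with $a=b$ sum to at most $1$. The terms with $\lambda_b\le n^{-1/2}$ sum to at most $n^{-1/2}\|\Tr_AT_j^2\|\le d/\sqrt n$. At most $d\sqrt n$ terms remain. For each of them let $E=\sum_{i=j}^t|b\rangle\langle a|_i$. Permutation invariance of $T$ gives
\[
T_{ab}=\frac1{n\lambda_b}\Tr_{j,\dots,t}\big[T(\dI\otimes\sigma^{\otimes n}E)\big].
\]
Since $a\ne b$, we have $\|\sigma^{\otimes n}E\|_1^2\le\Tr[\sigma^{\otimes n}EE^\dagger]=n\lambda_b$. Hence $\lambda_b\|T_{ab}\|^2\le1/n$, which proves~\eqref{eq:h}.

Now sum~\eqref{eq:step} with $X=T_j$ over $j$. The lemma follows from $\sum_{n\le t}n^{-1/4}\lesssim t^{3/4}$ and $t^2\le d\sqrt t$.
\end{proof}

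Write $P_\sigma$ for the output distribution of $\cA$ on $\sigma^{\otimes k}$. By Theorem~\ref{thm:rank}, for some $m\lesssim k\sqrt t/\gamma^2$, every $P_\sigma$ is within total variation distance $\gamma$ of $P_{GG^\dagger}$ for some $d\times2m$ matrix $G$ with $|G|=1$. For two such matrices, $\TV(P_{GG^\dagger},P_{G'G'^\dagger})\le k|G-G'|$. A $(\gamma/k)$-net of the unit sphere in $\bC^{2md}$ therefore gives a set $\cN$ of states with
\begin{equation}\label{eq:net}
\log|\cN|\lesssim\frac{k\sqrt t\,d\log(k/\gamma)}{\gamma^2},\qquad\min_{\xi\in\cN}\TV(P_\sigma,P_\xi)\le2\gamma\quad\text{for all }\sigma .
\end{equation}
We select from $\cN$ by the minimum distance method of Yatracos~\cite{Yat}. For each pair $\xi,\xi'\in\cN$, fix an event on which $\TV(P_\xi,P_{\xi'})$ is attained. Let $\cE$ be the set of these events, and put $\|P-P'\|_\cE=\max_{E\in\cE}|P(E)-P'(E)|$.

A \emph{round} acts on $2k$ fresh systems. It is one run of $\cA$, with fresh randomness, in which each block measurement of $\cA$ is preceded by a \emph{probe}: the measurement $\cM_t$ on a separate block. The outcomes of the probes are recorded but are not passed to $\cA$.

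\begin{algorithm}[ht]
\caption{Adapting a $t$-block algorithm without robustness}\label{alg}
\begin{algorithmic}[1]
\Require A $t$-block algorithm $\cA$, an integer $n$, and $N=6nk+t$ systems.
\State Draw $l$ uniformly from $\{n,\dots,2n-1\}$ and perform $l$ rounds.
\State Let $c$ consist of $l$ and the transcripts of these rounds.
\State Let $\hat P$ be the empirical distribution of the outputs of $\cA$ in the first $n$ rounds.
\State Choose $\hat\xi\in\cN$ minimizing $\|P_{\hat\xi}-\hat P\|_\cE$, breaking ties in a fixed order.
\State Draw $p\sim P_{\hat\xi}$ with fresh randomness and \Return $(c,p)$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run Algorithm~\ref{alg} with $n=\lceil2k\sqrt t\,d\log(d/\gamma)/\gamma^4\rceil$. It is a $t$-block learner, and it is non-adaptive if $\cA$ is. Given $c$, the prediction is independent of $A_N$. So the test state is $\sigma_c:=\rho_c^{A_N}$, and
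\[
\delta_\cB(N,\rho)\le\delta_\cA+\E\,\TV(P_{\hat\xi},P_{\sigma_c}).
\]
We show that the last term is $O(\gamma)$; rescaling $\gamma$ then proves the theorem.

For the analysis, let the measurements continue until $3n$ rounds are complete. Let $P^c$ be the law of the output of $\cA$ in round $l+1$, given $c$. Choose $\xi\in\cN$ with $\TV(P_{\sigma_c},P_\xi)\le2\gamma$. Then $\TV(P_{\hat\xi},P_\xi)=\|P_{\hat\xi}-P_\xi\|_\cE\le2\|P_\xi-\hat P\|_\cE$. Hence
\begin{equation}\label{eq:split}
\TV(P_{\hat\xi},P_{\sigma_c})\le6\gamma+2\|P^c-\hat P\|_\cE+2\TV(P^c,P_{\sigma_c}).
\end{equation}

\emph{The past rounds predict the next one.} Let $\hat P'$ be the empirical distribution of the outputs in rounds $2n+1,\dots,3n$. The rounds are exchangeable, so $P^c=\E[\hat P'\mid c]$. By Jensen's inequality, $\E\|P^c-\hat P\|_\cE\le\E\|\hat P'-\hat P\|_\cE$. Exchanging rounds $i$ and $2n+i$ independently at random, for each $i\le n$, preserves the joint law. It turns each $\hat P'(E)-\hat P(E)$ into an average of $n$ independent signs with coefficients in $[-1,1]$. The sub-Gaussian maximal inequality and~\eqref{eq:net} give
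\[
\E\|P^c-\hat P\|_\cE\le\sqrt{2\log(2|\cN|^2)/n}\lesssim\gamma .
\]

\emph{The next round behaves like a run on $\sigma_c^{\otimes k}$.} Choose one of the $k/t$ probes of round $l+1$ uniformly. Let $H$ be the history before this probe and let $y$ be its outcome. Write $\omega_H$ and $\omega_{H,y}$ for the conditional states of the remaining systems. They are permutation invariant. Put $\sigma_H=\omega_H^{(1)}$.

The block measured by $\cA$ after the probe is in the state $\omega^{(t)}_{H,y}$. Couple round $l+1$ with a run of $\cA$ on $\sigma_c^{\otimes k}$, block by block, until the outcomes first differ. This gives
\begin{equation}\label{eq:couple}
\E\,\TV(P^c,P_{\sigma_c})\le\frac kt\,\E\Big[\|\omega^{(t)}_{H,y}-\omega^{(t)}_H\|_1+\|\omega^{(t)}_H-\sigma_H^{\otimes t}\|_1+t\,\|\sigma_H-\sigma_c\|_1\Big].
\end{equation}
Let $\cI_H$ be the mutual information, given the history $H$, between $y$ and the last $t$ systems, which are never measured. The mutual information between these systems and the whole classical transcript is at most $t\log d$. Our probe is uniform among $nk/t$ probes, so the chain rule gives
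\[
\E\,\cI_H\le\frac{t^2\log d}{nk}.
\]
Similarly, on average over $l$, round $l+1$ has conditional mutual information at most $\log(d)/n$ with $A_N$. By Pinsker's inequality, the first and third terms in the brackets of~\eqref{eq:couple} have expectations at most $\sqrt{2\,\E\cI_H}$ and $t\sqrt{2\log(d)/n}$.

For the second term we use Lemma~\ref{lem:decouple}, which applies because $d\ge k\sqrt t\ge t^{3/2}$. The average of $\omega_H^{(t)}$ is $\rho^{(t)}$, and $N\ge td$, so Lemma~\ref{lem:rows} gives $\E\,\bar\nu\lesssim\sqrt t$. Put $\kappa=k\sqrt t\,d\log(d)/n\le\gamma^4$. By Cauchy--Schwarz and Jensen's inequality,
\[
\E\,\TV(P^c,P_{\sigma_c})\lesssim\sqrt{\frac{k\sqrt t\,d\log d}n}+k\Big(\frac{t\,d\log d}{nk}\Big)^{3/4}+k\sqrt{\frac{\log d}n}\le\sqrt\kappa+\kappa^{3/4}+\sqrt\kappa\lesssim\gamma .
\]
The middle inequality uses $t\le k\le d$. Substituting both estimates in~\eqref{eq:split} completes the proof.
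\end{proof}

\subsection{Unrestricted learners in the non-i.i.d.\ setting}\label{sec:joint}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
Take $C=\bC^d$, so that $\Omega_n$ is invertible for all $n$. Let $\tilde\rho$ be the extension of $\rho$ to the symmetric subspace given by~\eqref{eq:purify}. Put $n=N-1$, and imagine applying Hayashi's measurement to the first $n$ pairs $A_iC_i$. The outcome $v$ and the conditional state $\tilde\rho_v$ of $A_NC_N$ satisfy
\[
\E\,\langle v|\tilde\rho_v|v\rangle=\frac{s_{N-1}}{s_N}=\frac N{N-1+d^2}\ge1-\frac{d^2}N .
\]
Keep only $\xi=\Tr_C\proj v$. The squared fidelity $\mathrm{Fid}$ is monotone under partial trace and concave in each argument. Hence $\E\,\mathrm{Fid}(\xi,\rho_\xi^{A_N})\ge1-d^2/N$.

The outcome $\xi$ can be produced without the systems $C_i$ (compare~\cite[Appendix~A]{PSTW}). Its POVM density is $s_nX_\xi$, where $X_\xi$ is the average of $\proj v^{\otimes n}$ over unitaries on $C$. By Schur--Weyl duality, $X_\xi=\sum_\pi X_\pi\otimes\pi$ for some operators $X_\pi$ on $A_1\cdots A_n$. We have $X_\xi=\Pi_nX_\xi\Pi_n$ and $(\dI\otimes\pi)\Pi_n=(\pi^{-1}\otimes\dI)\Pi_n$. So $X_\xi=(E_\xi\otimes\dI)\Pi_n$ for a permutation invariant operator $E_\xi$. Tracing out $C^n$ gives $E_\xi=\xi^{\otimes n}\Omega_n^{-1}\succeq0$, and $s_n\int E_\xi\,dv=\dI$. Since $\Pi_n\tilde\rho=\tilde\rho$, the POVM $s_nE_\xi\,dv$ on $A_1\cdots A_n$ yields the same joint state of $\xi$ and $A_N$.

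The learner performs this POVM, returns $c=\xi$, and draws $p\sim\cA(\xi^{\otimes k})$ with fresh randomness. Its test state is $\rho^{A_N}_\xi$. By the Fuchs--van de Graaf inequality,
\[
\delta_\cB(N,\rho)-\delta_\cA\le\E\sqrt{1-\mathrm{Fid}(\xi,\rho_\xi^{A_N})^k}\le\sqrt{kd^2/N}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{FKMO} O.~Fawzi, R.~Kueng, D.~Markham and A.~Oufkir. Learning properties of quantum states without the IID assumption. arXiv:2401.16922, 2024.

\bibitem{HKP} H.-Y.~Huang, R.~Kueng and J.~Preskill. Predicting many properties of a quantum system from very few measurements. \emph{Nature Physics} 16, 2020.

\bibitem{CR} M.~Christandl and R.~Renner. Reliable quantum state tomography. \emph{Physical Review Letters} 109, 2012.

\bibitem{Zam} L.~Zambrano. Classical shadows for non-iid quantum sources. arXiv:2603.05137, 2026.

\bibitem{SU} T.~Steinke and J.~Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. arXiv:1410.1228, 2014.

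\bibitem{DSSUV} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman and S.~Vadhan. Robust traceability from trace amounts. \emph{FOCS}, 2015.

\bibitem{Eld} S.~Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492, 2016.

\bibitem{GM} R.~D.~Gill and S.~Massar. State estimation for large ensembles. \emph{Physical Review A} 61, 2000.

\bibitem{CLL} S.~Chen, J.~Li and A.~Liu. An optimal tradeoff between entanglement and copy complexity for state tomography. \emph{STOC}, 2024.

\bibitem{KLMR} U.~Keskin, J.~Luo, M.~Majid and M.~Radzihovsky. Tight lower bounds for state tomography with limited entanglement. arXiv:2609.05718, 2026.

\bibitem{NZ} A.~Nayak and X.~Zhou. Optimal low-rank quantum state tomography with bounded-sample joint measurements. arXiv:2609.10514, 2026.

\bibitem{PSTW} A.~Pelecanos, J.~Spilecki, E.~Tang and J.~Wright. Mixed state tomography reduces to pure state tomography. arXiv:2511.15806, 2025.

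\bibitem{TWZ} E.~Tang, J.~Wright and M.~Zhandry. Conjugate queries can help. arXiv preprint, 2025.

\bibitem{GML} F.~Girardi, F.~A.~Mele and L.~Lami. Random purification channel made simple. arXiv preprint, 2025.

\bibitem{Hay} M.~Hayashi. Asymptotic estimation theory for a finite-dimensional pure state model. \emph{Journal of Physics A} 31, 1998.

\bibitem{GPS} D.~Grier, H.~Pashayan and L.~Schaeffer. Sample-optimal classical shadows for pure states. \emph{Quantum} 8, 2024.

\bibitem{BH} F.~G.~S.~L.~Brand\~ao and A.~W.~Harrow. Quantum de Finetti theorems under local measurements with applications. arXiv:1210.6367, 2012.

\bibitem{BBFS} M.~Berta, F.~Borderi, O.~Fawzi and V.~B.~Scholz. Semidefinite programming hierarchies for constrained bilinear optimization. \emph{Mathematical Programming} 194, 2022.

\bibitem{CKMR} M.~Christandl, R.~K\"onig, G.~Mitchison and R.~Renner. One-and-a-half quantum de Finetti theorems. \emph{Communications in Mathematical Physics} 273, 2007.

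\bibitem{JWX} F.~G.~Jeronimo, P.~Wu and H.~Xu. Optimal quantum de Finetti theorems via argmax rounding. arXiv:2608.02590, 2026.

\bibitem{Juc} A.-A.~A.~Jucys. Symmetric polynomials and the center of the symmetric group ring. \emph{Reports on Mathematical Physics} 5, 1974.

\bibitem{BC} S.~L.~Braunstein and C.~M.~Caves. Statistical distance and the geometry of quantum states. \emph{Physical Review Letters} 72, 1994.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{Yat} Y.~G.~Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics} 13, 1985.

\end{thebibliography}

\end{document}
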